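# The Exact Risk of Stabilization by Noise Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An unstable system can be stabilized by injecting zero-mean noise, but that noise may also drive it out of its safe set. We determine how small the probability of failure can be made. The drift is locally Lipschitz, the safe set is bounded, and the only input is Itô noise of unrestricted intensity along a fixed subspace. Provided that such noise can stabilize the equilibrium locally, the optimal failure probability is the largest convex Chetaev function: a function that is convex along the actuated directions and never decreases along the drift. This optimum is approached by static policies that use one Wiener process. The policies come with supermartingale certificates, and both are smooth away from the equilibrium. We also prove that noise alone stabilizes, globally and almost surely, every system that ordinary control along the same subspace can steer to the equilibrium, if the fuel needed vanishes near it.

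## 1 Introduction

Supermartingale certificates bound the probability that a stochastic system reaches a target, avoids an unsafe set, and stays in the target. Neustroev, Giacobbe, and Lukina (2025) learn such certificates in continuous time. Their appendix illustrates the setting with the equation
$$dX_t=aX_t\,dt+\pi(X_t)\,dW_t,\qquad a>0,$$
in which the controller chooses only the noise. The policy $\pi(x)=\sigma x$ is stabilizing when $\sigma^2>2a$. Yet one of their stabilized sample paths enters the unsafe set before it converges.

This raises a question: *how much of that risk is unavoidable?* A certificate bounds the risk of one policy from above. It does not show whether another policy could do better.

We answer the question for nonlinear systems in any dimension, including systems in which the noise reaches only some coordinates. The lower bounds have a simple source. Zero-mean noise cannot decrease the expectation of a convex function. If the drift cannot decrease that function either, then no policy can. We prove that, once the equilibrium is locally stabilizable by noise, these functions account for all of the risk.

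Our contribution has three parts.

1. For bounded safe sets and locally noise-stabilizable equilibria, we characterize the optimal risk over all history-dependent strategies. Certified static policies with one Wiener process approach it (Theorem 1). They can be chosen Lipschitz when the linearization is stabilizable.
2. We give a necessary and sufficient condition for local stabilization by noise along a prescribed subspace (Theorem 2).
3. We bound the risk by the fuel that ordinary control would use. This extends global stabilization by noise (Mao 1994; Appleby, Mao, and Rodkina 2008) to underactuated systems that are controllable to the equilibrium with locally vanishing fuel (Theorem 3). The fuel condition cannot be dropped.

## 2 Problem Statement

Let $f:\mathbb R^l\to\mathbb R^l$ be locally Lipschitz, with $f(0)=0$ and flow $\varphi_t$. Let $E\neq\{0\}$ be the linear subspace of actuated directions. A *strategy* is a continuous $E$-valued local martingale $M$ with $M_0=0$, on any filtered probability space. It produces the state process
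$$X_t=x+\int_0^t f(X_s)\,ds+M_t.\tag{1}$$
Strategies may use memory, time, and any number of Wiener processes.

**Definition 1.** Let the safe set $D\ni0$ be bounded and open. The *risk* at $x\in D$ is
$$R_D(x)=1-\sup_M\ \mathbb P\bigl[X_t\in D\text{ for all }t,\text{ and }X_t\to0\bigr].$$
The origin is *locally noise-stabilizable* if $R_{B_\rho}(x)\to0$ as $x\to0$, for every open ball $B_\rho$ centered at $0$.

Success thus means reach-avoid-stay for every target that is a neighborhood of the equilibrium. Corollary 1 treats a fixed target.

### Policies & Further Notation

A function is *smooth* on a set if it is $C^\infty$ on a neighborhood of that set. A *policy* is a smooth map $\pi:\overline D\setminus\{0\}\to E$, extended by $\pi(0)=0$. It gives the equation
$$dX_t=f(X_t)\,dt+\pi(X_t)\,dW_t$$
with a scalar Wiener process $W$. The noise is switched off when the state reaches $0$ or $\partial D$. Unless stated otherwise, $\pi$ may be unbounded near $0$. The generator is
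$$\mathsf G_\pi V=f\cdot\nabla V+\tfrac12\,\pi^\top(\nabla^2V)\,\pi .$$

The *linearization is stabilizable* if $f$ is differentiable at $0$ and $Df(0)+G$ is Hurwitz for some linear map $G:\mathbb R^l\to E$.

## 3 Certificates and Convex Chetaev Functions

**Definition 2.** A *certificate* for a policy $\pi$ on $D$ is a continuous function $V$ on $\overline D$, smooth on $\overline D\setminus\{0\}$, that satisfies:

1. *positivity:* $V(0)=0$, and $V>0$ elsewhere;
2. *safety:* $V>1$ on $\partial D$;
3. *decrease:* $\mathsf G_\pi V<0$ on $\overline D\setminus\{0\}$.

Under such a policy, the failure probability from $x$ is at most $V(x)$ (Lemma 2).

**Remark 1.** Definition 2 differs from that of Neustroev et al. in two substantive ways. We require decrease all the way to the equilibrium, because the maximal inequality used for staying needs it there. We also drop differentiability at the equilibrium. Section 5 shows that this is unavoidable.

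**Definition 3.** A *convex Chetaev function* on $D$ is an upper semicontinuous function $U:D\to[0,1]$ with $U(0)=0$ that satisfies:

1. *convexity:* $U$ is convex on every segment in $D$ parallel to $E$;
2. *monotonicity:* $U(\varphi_t(x))$ is nondecreasing in $t$ while the orbit remains in $D$.

Let $U_D$ be the pointwise supremum of all such functions.

The name refers to Chetaev's instability criterion. Definition 3 involves neither probability nor a policy.

**Theorem 1 (exact risk).** *Suppose that the origin is locally noise-stabilizable. Let $D\ni0$ be bounded and open.*

1. *$R_D=U_D$, and $R_D$ is itself a convex Chetaev function.*
2. *For every compact $\mathbb X_0\subset D$ and every $\gamma>\sup_{\mathbb X_0}R_D$, some policy has a certificate with $V<\gamma$ on $\mathbb X_0$.*

*If the linearization is stabilizable, the hypothesis holds automatically. The policy can then be chosen Lipschitz on $\overline D$, with exponential convergence on almost every path that stays in $D$.*

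**Theorem 2 (local criterion).** *The following are equivalent.*

- *(a) The origin is locally noise-stabilizable.*
- *(b) For every $\rho>0$, $U_{B_\rho}(x)\to0$ as $x\to0$.*
- *(c) Some policy has a certificate on some ball centered at $0$.*

Complete proofs are in the technical appendix.

*Proof sketch for Theorem 1.* A convex Chetaev function cannot decrease in expectation under any strategy, so $U_D\le R_D$.

For the converse, let $\mathsf HV$ be the Hessian of $V$ restricted to $E$. Say that $V$ *descends* at $x$ if
$$\min\bigl\{f(x)\cdot\nabla V(x),\ \lambda_{\min}(\mathsf HV(x))\bigr\}<0.\tag{2}$$
This means that either weak noise or strong noise makes $V$ decrease at $x$.

Condition (2) is not preserved by convex combinations, so the usual smoothing of a minimum can destroy it. The central step is a smoothing that preserves it (Lemma 3). Perron's method then shows that an infimum of smooth descending functions is a convex Chetaev function. We splice a nearly minimal function with a local one at the origin. Finally, spatial oscillations let one Wiener process supply all the required covariance. ∎

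**Corollary 1 (fixed targets).** *Assume the hypotheses of Theorem 1, and let $T\subset D$ be a neighborhood of $0$. Let $R_D^T$ be the infimal probability of failing to remain in $D$ forever and eventually in $T$. Then*
$$R_D-\sup_TR_D\ \le\ R_D^T\ \le\ R_D .$$
*Moreover, let $\mathbb X_0\subset D$ be compact and let $\varepsilon,\delta<1-\sup_{\mathbb X_0}R_D$. Some policy meets the specification of Neustroev et al. with initial set $\mathbb X_0$, target $T$, reach-avoid probability $\varepsilon$, and stay probability $\delta$.*

## 4 From Fuel to Risk

Consider the ordinary control system
$$\dot x=f(x)+u,\qquad u(t)\in E.\tag{3}$$
The *fuel* of a control is $\|u\|_1=\int|u(t)|\,dt$. We say that (3) has the *small-fuel property* if, for every $\rho>0$, each state close enough to $0$ can be steered asymptotically to $0$ inside $B_\rho$ with fuel less than $\rho$.

**Theorem 3.** *Suppose that (3) has the small-fuel property.*

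1. *The origin is locally noise-stabilizable.*
2. *If a control $u$ steers $x$ asymptotically to $0$ inside $D$, at distance at least $d>0$ from $\partial D$, then*
$$R_D(x)\le1-e^{-\|u\|_1/d}.$$
3. *Suppose also that every state can be steered into every neighborhood of $0$ in finite time with finite fuel. Then one policy, smooth on $\mathbb R^l\setminus\{0\}$, makes the origin stable in probability and gives $X_t\to0$ almost surely from every initial state.*

The linearization need not be stabilizable. For example, Theorem 3 applies to $\dot z=z+y^3$, $\dot y=u$. One moves quickly to the curve $y=-(2z)^{1/3}$ and then follows it.

**The fuel condition cannot be dropped.** Consider
$$\dot z=z^3\bigl(|z|\cos(2\pi/z)-y\cos(\pi/z)\bigr),\qquad \dot y=u,$$
with $\dot z=0$ at $z=0$. The drift is locally Lipschitz. On the curve $y=2|z|\cos(\pi/z)$ we have $\dot z=-z^3|z|$. Moving quickly to this curve and following it shows that the system is globally asymptotically controllable.

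Now use noise instead, with $z_0>0$ and $D\subset\{|y|<\rho\}$. A successful path must reach $z=1/n$ for every large $n$. At the first such time $\dot z\le0$, which forces $(-1)^ny\ge1/n$.

From that time, the nonnegative local martingale $\rho-(-1)^ny$ starts below $\rho$ and must reach $\rho+1/(n+1)$. The conditional probability of this is at most $\rho/(\rho+1/(n+1))$. The product over $n$ is zero, so the risk equals one.

## 5 Case Studies

### Linear Systems

Let $f(x)=Ax$. Let $w$ be a left eigenvector of $A$, possibly complex, whose eigenvalue has nonnegative real part. The function $|w^\top x|$ is convex and nondecreasing along the flow. Lemma 1 therefore gives
$$R_D(x)\ge\frac{|w^\top x|}{\sup_{y\in D}|w^\top y|}.$$
Every certificate dominates $R_D$ and vanishes at $0$. Hence no certificate is differentiable at $0$, whatever the policy. In particular, a network with smooth activations cannot represent one.

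For $f(x)=ax$ with $a>0$ and $D=(-r,r)$, convexity gives the matching upper bound, so $R_D(x)=|x|/r$. The policy $\sigma x$, with $\sigma^2>2a$, fails with probability $(|x|/r)^{1-2a/\sigma^2}$. It is therefore asymptotically optimal among all strategies as $\sigma\to\infty$.

### A Saddle with Zero Risk

Let $D=(-1,1)^2$, $E=\mathbb R^2$, and $f(x)=(-x_1,\ x_2-4cx_1^3)$ with $0\le c\le1$. The risk vanishes on the stable manifold $x_2=cx_1^3$.

For $c=0$, the linear bound and convexity give $R_D(x)=|x_2|$. For $c>0$, the convex hull of the stable manifold is a neighborhood of the origin, and $R_D$ vanishes on it. An arbitrarily small cubic term thus removes the local risk without changing the linearization.

### Inverted Pendulum

Take the pendulum of Neustroev et al. Replace both its control torque and its additive disturbance by injected noise:
$$dv=(\kappa\sin\theta-cv)\,dt+\pi(v,\theta)\,dW,\qquad d\theta=v\,dt,$$
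where $\kappa=19.62$ and $c=8/3$. The set $D$ is $(-20,20)\times(-2\pi,2\pi)$ minus two closed unsafe rectangles contained in $\{|v|\ge10,\ |\theta|\ge3\pi/2\}$. The initial set is $\mathbb X_0=[-1,1]\times[3\pi/4,5\pi/4]$. The linearization at the upright position is controllable.

**Proposition 1.** *For this system, $R_D=0$ on $\mathbb X_0$. Hence the reach-avoid-stay specification can be met with any probabilities below one by a Lipschitz policy that applies only white-noise torque.*

*Proof.* The energy $v^2/2+\kappa\cos\theta$ is negative on $\mathbb X_0$ and has derivative $-cv^2$ along the drift. Orbits from $\mathbb X_0$ therefore remain in $D$ and converge to $p=(0,\pi)$. Monotonicity and upper semicontinuity give $R_D\le R_D(p)$ on $\mathbb X_0$.

One branch of the stable manifold of the origin is $v=-w(\theta)$, where $w>0$ and $ww'=\kappa\sin\theta+cw$ for $0<\theta\le\pi$. Integration gives $w\ge2\sqrt\kappa\sin(\theta/2)$. Hence $w'\le\sqrt\kappa\cos(\theta/2)+c$, and
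$$w\le2\sqrt\kappa+c\pi<18.$$
The branch lies in $D$, so $R_D(-w(\pi),\pi)=0$.

The point $p$ lies strictly between $(-w(\pi),\pi)$ and $(1,\pi)\in\mathbb X_0$, on a segment in $D$ parallel to $E$. Convexity gives $R_D(p)\le\lambda R_D(p)$ for some $\lambda<1$. Thus $R_D(p)=0$. Apply Theorem 1 and Corollary 1. ∎

## 6 Related Work

**Stabilization by noise.** The scalar example is classical, as is the use of Lyapunov functions that are singular at the origin (Khasminskii 2011). Arnold, Crauel, and Wihstutz (1983) treat linear systems with Stratonovich noise. Mao (1994) and Appleby et al. (2008) stabilize nonlinear systems by Itô noise that may act in all coordinates. Zhang, Zhu, and Lin (2022) learn such controllers. Nishimura et al. (2011) and Elamvazhuthi (2026) combine noise with drift feedback. Our results use no drift feedback, allow any fixed actuated subspace, and give the optimal probability under a safety constraint.

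**Controlled diffusions.** Bardi and Cesaroni (2005), Cesaroni (2006), and Camilli et al. (2006) study stabilizability through viscosity solutions of Hamilton–Jacobi–Bellman equations and inequalities. That line of work is the closest to ours. Definition 3 is the geometric form of the subsolution property when the noise intensity is unrestricted. The additional content of Theorem 1 is that smooth static policies with classical certificates match these lower bounds, despite the degeneracy.

**Complete certificates.** Xue (2026) proves a smooth converse for reach-avoid verification of a fixed, uniformly elliptic equation. Kordabad et al. (2026) give complete certificates for almost-sure temporal properties of a fixed equation. Kong et al. (2026) train drift controllers together with certificates. Theorem 1 is a completeness result for choosing the noise policy and its certificate jointly.

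**Techniques.** Duality between martingales and partially convex functions appears in Dubins and Savage (1965) and Aumann and Hart (1986). We use Perron's method as in Ishii (1987), the partition-of-unity argument of Artstein (1983), and oscillating correctors as in Evans (1989). Lemma 3 starts from the regularized minimum familiar from Richberg (1968). Its second smoothing term, which acts on derivatives, is what handles underactuation.

## 7 Conclusion & Future Work

For a locally noise-stabilizable equilibrium in a bounded safe set, convex Chetaev functions and supermartingale certificates give matching bounds on the risk. Memory, time dependence, and additional Wiener processes do not lower the infimum.

The infimum need not be attained, and our construction gives no bound on the noise intensity needed to approach it. Such bounds remain open, as do state-dependent actuated directions and uncontrolled disturbances. It would also be useful to learn convex Chetaev functions, since they can prove that a specification is infeasible.

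## Technical Appendix

When working in a bounded set, we modify $f$ outside its closure so that $f$ is bounded and globally $L$-Lipschitz. Fix an orthonormal basis $e_1,\dots,e_m$ of $E$.

### The Two Probability Bounds

**Lemma 1.** *Let $U$ be a convex Chetaev function on $D$, and let $\tau_D$ be the exit time from $D$. Under every strategy,*
$$U(x)\le\mathbb P[\tau_D\le t]+\mathbb E[U(X_t);\ \tau_D>t].\tag{4}$$
*Consequently, $U_D\le R_D$.*

*Proof.* Let $Q\subset D$ be compact with $x$ in its interior. Let $\tau$ be the minimum of $t$ and the exit time from that interior. For $\Delta>0$, set $t_0=0$ and
$$t_{k+1}=\tau\wedge(t_k+\Delta)\wedge\inf\{s\ge t_k:|M_s-M_{t_k}|\ge\Delta\}.$$
By continuity, $t_k=\tau$ eventually. Define $Y_0=x$ and
$$Y_{k+1}=\varphi_{t_{k+1}-t_k}\bigl(Y_k+M_{t_{k+1}}-M_{t_k}\bigr).\tag{5}$$
Comparison with (1) shows that $r_k=|Y_k-X_{t_k}|$ satisfies
$$r_{k+1}\le r_k+L(t_{k+1}-t_k)(r_k+C\Delta).$$
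Hence $r_k\le C'\Delta$ for a deterministic constant $C'$. For small $\Delta$, the ball of radius $2\Delta$ around $Y_k$ and the flow arc in (5) therefore lie in $D$.

The increment of $M$ in (5) is bounded by $\Delta$ and has conditional mean zero. Jensen's inequality and monotonicity make $U(Y_k)$ a bounded submartingale. Letting $k\to\infty$ gives
$$U(x)\le\mathbb E\sup_{|y-X_\tau|\le C'\Delta}U(y).$$
By upper semicontinuity, the right side decreases to $\mathbb E\,U(X_\tau)$ as $\Delta\to0$. Bound $U$ by $1$ on exit from the interior of $Q$, and let $Q$ exhaust $D$. This proves (4).

On a successful path, $U(X_t)\to0$. The reverse Fatou lemma applied to (4) gives $U\le R_D$. ∎

**Lemma 2.** *Every policy defines a strategy. If it has a certificate $V$, its failure probability from $x$ is at most $V(x)$.*

*Proof.* Let $\zeta$ be the limit of the exit times from compact subsets of $D\setminus\{0\}$. The solution exists uniquely before $\zeta$. By (1), its martingale part is bounded on $[0,\zeta\wedge t)$ for each $t$. It therefore extends continuously to $\zeta$ when $\zeta<\infty$, and stopping it there gives a strategy.

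Before $\zeta$, the process
$$V(X_t)+\int_0^t|\mathsf G_\pi V(X_s)|\,ds$$
is a nonnegative local martingale. Thus the integral stays finite and $V(X_t)$ converges as $t\uparrow\zeta$. By the maximal inequality, $\sup_tV(X_t)<1$ with probability at least $1-V(x)$.

On this event the path stays in $D$. If the limit of $V(X_t)$ were positive, the path would stay in a compact subset of $D\setminus\{0\}$. Then $\zeta=\infty$ and the integral would diverge. So the limit is zero, and $X_t\to0$. ∎

### Smoothing a Minimum

**Lemma 3.** *Let $F\subset Q$ be compact, and let $V_1,V_2$ be smooth on $Q$. Suppose that, at each point of $F$, every $V_i$ that attains $\min(V_1,V_2)$ descends. For each $\eta>0$ there is a smooth function $Z$ on $Q$ such that:*

- *$Z$ descends on $F$;*
- *$|Z-\min(V_1,V_2)|\le\eta$ on $Q$;*
- *$Z=\min(V_1,V_2)$ wherever $|V_1-V_2|\ge\eta$.*

*Proof.* Put $d=V_2-V_1$ and $q_j=e_j\cdot\nabla d$. By compactness, we may decrease $\eta$ so that the left side of (2) is at most $-c<0$ for both functions on $F\cap\{|d|\le\eta\}$.

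Choose a smooth even function $h$ with $h(s)=|s|$ for $|s|\ge1$ and $h''>0$ on $(-1,1)$. Write $h_\kappa(s)=\kappa h(s/\kappa)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-\eta,\eta)$ and equals $1$ on $[-\eta/2,\eta/2]$. Define
$$Z=\tfrac12\bigl(V_1+V_2-h_\kappa(d)\bigr)-\delta\,\chi(d)\sum_{j=1}^mh_\rho(q_j).$$
We choose $\delta$, then $\rho\le1$, then $\kappa<\eta/2$, each sufficiently small. The second and third conclusions follow directly. Near points with $|d|\ge\eta$, the function $Z$ equals the smaller $V_i$. It remains to check descent on $F\cap\{|d|<\eta\}$.

Let $\lambda=(1+h_\kappa'(d))/2\in[0,1]$ and $P=\mathsf Hd$. Differentiation gives
$$f\cdot\nabla Z=\lambda f\cdot\nabla V_1+(1-\lambda)f\cdot\nabla V_2+O(\delta),$$
$$\mathsf HZ=\lambda\mathsf HV_1+(1-\lambda)\mathsf HV_2-\tfrac12h_\kappa''(d)\,qq^\top-\delta\chi(d)\sum_jh_\rho''(q_j)(Pe_j)(Pe_j)^\top+O(\delta).$$
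The $O(\delta)$ terms are uniform in $\rho$ and $\kappa$. Both subtracted matrices are positive semidefinite.

*Case 1: $\lambda\notin(\theta,1-\theta)$, or $\|P\|\le c/2$.* Here $\theta>0$ is a small constant depending only on $c$, $f$, $V_1$, and $V_2$. We claim that the convex combinations above satisfy (2) with margin $c/2$.

For $\lambda$ near $0$ or $1$, this follows from the choice of $\theta$. Suppose instead that $\|P\|\le c/2$. If either Hessian has an eigenvalue at most $-c$, their combination has one at most $-c/2$. Otherwise both drift derivatives are at most $-c$. This proves the claim, so $Z$ descends for small $\delta$.

*Case 2: $\lambda\in(\theta,1-\theta)$ and $\|P\|>c/2$.* Then $\chi(d)=1$ and $h_\kappa''(d)\ge c_1/\kappa$, where $c_1>0$ depends only on $\theta$ and $h$.

If $|q|\le\rho/2$, every $h_\rho''(q_j)$ is at least $c_2/\rho$ for a constant $c_2>0$. Since $\sum_j(Pe_j)(Pe_j)^\top=P^2$,
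$$\lambda_{\min}(\mathsf HZ)\le C-\frac{\delta c_2c^2}{4\rho}.$$
This is negative for small $\rho$. If $|q|>\rho/2$, then
$$\lambda_{\min}(\mathsf HZ)\le C-\frac{c_1\rho^2}{8\kappa},$$
which is negative for small $\kappa$. ∎

### Perron's Method

Let $\Omega$ be bounded and open, and let $T\subset\Omega$ be an open neighborhood of $0$. Let $\mathcal A(\Omega,T)$ consist of the smooth positive functions on $\overline\Omega$ that exceed $1$ on $\partial\Omega$ and descend on $\overline\Omega\setminus T$.

**Lemma 4.** *Let $K\subset\Omega$ be compact, and let $b$ be lower semicontinuous with $b>U_\Omega$ on $K$. Then some $V\in\mathcal A(\Omega,T)$ satisfies $V<b$ on $K$.*

*Proof.* Write $\mathcal A=\mathcal A(\Omega,T)$, and let $U=\inf_{V\in\mathcal A}V$ on $\Omega$. For $r$ large and every $\eta>0$, the strictly concave function $1+\eta(r^2-|x|^2)$ belongs to $\mathcal A$. Hence $U$ is upper semicontinuous with values in $[0,1]$. Members of $\mathcal A$ can be made arbitrarily small near $0$ by a modification inside $T$, so $U(0)=0$.

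By Lemma 3, the minimum of finitely many members of $\mathcal A$ is a uniform limit of members. A finite covering argument gives:

$(*)$ If $b$ is lower semicontinuous and $b>U$ on a compact subset of $\Omega$, then some $V\in\mathcal A$ is less than $b$ on that subset.

It therefore suffices to show that $U$ is a convex Chetaev function, since then $U\le U_\Omega$.

*Step 1: if $\psi$ is smooth and $U-\psi$ has a local maximum at $y$, then $\psi$ does not descend at $y$.*

Normalize so that $\psi(y)=U(y)$. If $U(y)=0$, then $\psi$ has a local minimum at $y$ and cannot descend there.

Suppose that $U(y)>0$ and that $\psi$ descends at $y$. Add $|x-y|^4$ to $\psi$. Choose a small closed ball $Q\subset\Omega$ around $y$, and then $\eta>0$, such that $\psi$ descends and exceeds $3\eta$ on $Q$, and $\psi-3\eta>U$ on $\partial Q$.

By $(*)$, some $V\in\mathcal A$ satisfies $V<\psi-3\eta$ on $\partial Q$. Apply Lemma 3 to $V$ and $\psi-2\eta$, with $F=Q\setminus T$ and a tolerance smaller than both $\eta$ and $\min_QV$. The result is positive and equals $V$ near $\partial Q$. Extended by $V$, it belongs to $\mathcal A$. Its value at $y$ is less than $U(y)$, a contradiction.

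*Step 2: convexity.*

Suppose that convexity fails on a segment $[x,x+e]\subset\Omega$ with $e\in E$. Then there are a strictly concave quadratic $p$ and $s_0\in(0,1)$ with
$$p(0)>U(x),\qquad p(1)>U(x+e),\qquad p(s_0)<U(x+s_0e).$$
Write nearby points as $y=x+se+z$ with $z\perp e$, and set $\psi(y)=p(s)+N|z|^2$. Maximize $U-\psi$ over a thin closed cylinder with $0\le s\le1$.

The maximum is positive, so $z\to0$ at the maximizers as $N\to\infty$. Upper semicontinuity then excludes $s\in\{0,1\}$ for large $N$. The maximum is thus interior. But $\psi$ descends, because $p''<0$. This contradicts Step 1.

*Step 3: monotonicity.*

Suppose that $\xi(s)=\varphi_s(x)$ lies in $\Omega$ for $0\le s\le t$, and that $U(\xi(t))+\eta t<U(x)$ for some $\eta>0$. Over a thin closed tube $\{|y-\xi(s)|\le r,\ 0\le s\le t\}$, maximize
$$U(y)+\eta s-Ne^{-2Ls}|y-\xi(s)|^2.$$
The maximum is at least $U(x)$. As in Step 2, for large $N$ a maximizer has $s<t$ and $|w|<r$, where $w=y-\xi(s)$.

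Step 1 gives $f(y)\cdot w\ge0$, and therefore $f(\xi(s))\cdot w\ge-L|w|^2$. The right derivative of the objective in $s$ is then
$$\eta+2Ne^{-2Ls}\bigl(L|w|^2+f(\xi(s))\cdot w\bigr)>0.$$
This contradicts maximality. ∎

### Descending Functions near the Origin

**Lemma 5.** *Assume either condition (b) of Theorem 2 or a stabilizable linearization. On some punctured ball around $0$ there is a smooth, positive, descending function $V_{\rm loc}$ that tends to zero at $0$. In the second case, it can be chosen homogeneous of degree $1/2$ and descending also for the drift $Df(0)x$.*

*Proof under (b).* Choose centered open balls $\Omega_n$, $n\ge0$, whose radii decrease strictly to zero, such that
$$U_{\Omega_n}<1/8\quad\text{on }\overline\Omega_{n+1}.\tag{6}$$
Lemma 4 gives $V_n\in\mathcal A(\Omega_n,\Omega_{n+2})$ with $V_n<1/8$ on $\overline\Omega_{n+1}$. Put $Z_n=2^{-n}(V_n+1/4)$.

Both $Z_n$ and $Z_{n+1}$ descend on the shell $\overline\Omega_{n+1}\setminus\Omega_{n+2}$. On its outer and inner boundaries, respectively,
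$$Z_n<\tfrac38\,2^{-n}<\tfrac58\,2^{-n}<Z_{n+1},\qquad Z_{n+1}<\tfrac3{16}\,2^{-n}<\tfrac14\,2^{-n}<Z_n.$$
Apply Lemma 3 on this shell with tolerance $2^{-n}/32$. The result equals $Z_n$ near the outer boundary and $Z_{n+1}$ near the inner one. The pieces therefore join smoothly. On the $n$-th shell, the joined function lies between $2^{-n}/16$ and $2^{-n}$.

*Proof under a stabilizable linearization.* Let $A=Df(0)$. Descent is invariant under linear changes of coordinates, so we may assume that $x\cdot(A+G)x\le-c|x|^2$. Write $x=z+y$ with $z\perp E$ and $y\in E$. Since $Gz\in E$, we have $z\cdot Az\le-c|z|^2$. Define
$$V_{\rm loc}=(|z|^2+\mu|y|^2)^{1/4}+\delta\,(\epsilon^2|z|^2+|y|^2)^{1/4}.$$

For $0<\mu\le1$, the derivative of $|z|^2+\mu|y|^2$ along $Ax$ is at most $-2c|z|^2+C|y||x|$. Choose $\epsilon$ and then $\delta$ small, independently of $\mu$. Then $Ax\cdot\nabla V_{\rm loc}\le-c'|x|^{1/2}$ on the cone $|y|\le2\epsilon|z|$.

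Outside the cone, use the identity
$$\frac{d^2}{ds^2}(\alpha+\beta s^2)^{1/4}=\frac\beta2\,(\alpha+\beta s^2)^{-7/4}\Bigl(\alpha-\frac{\beta s^2}2\Bigr).$$
It bounds the second derivative of $V_{\rm loc}$ in the direction $y/|y|$ by
$$\bigl(\mu^{1/4}/2-\delta/16\bigr)|y|^{-3/2}.$$
This is negative for small $\mu$, so $V_{\rm loc}$ descends for the linear drift. Replacing $Ax$ by $f(x)$ changes the drift derivative by $o(|x|^{1/2})$, which preserves descent near $0$. ∎

### One Wiener Process Suffices

**Lemma 6.** *Let $K$ be $\overline D$ or $\mathbb R^l$. Let $V$ be smooth, positive, and descending on $K\setminus\{0\}$. For each $\eta\in(0,1)$ there are a smooth $E$-valued $\pi$ and a smooth $\widetilde V$ such that*
$$|\widetilde V-V|\le\eta V,\qquad \mathsf G_\pi\widetilde V<0\qquad\text{on }K\setminus\{0\}.$$
*Suppose also that $K=\overline D$ and that, near $0$, $V$ is a positive multiple of the homogeneous function of Lemma 5. Then $\pi$ can be chosen Lipschitz, with $\mathsf G_\pi\widetilde V\le-c\widetilde V$ for some $c>0$.*

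*Proof.* By (2), at each point some positive definite matrix $a$ on $E$ satisfies
$$\ell:=f\cdot\nabla V+\tfrac12\operatorname{tr}(a\,\mathsf HV)<0.$$
This condition is open in $x$ and convex in $a$. A partition of unity gives a smooth choice $a(x)$. Its Cholesky factorization is $a=\sum_jg_jg_j^\top$, with smooth columns satisfying $g_1\cdot e_1=\sqrt{a_{11}}$ and $g_j\cdot e_1=0$ for $j\ge2$.

Choose smooth functions $\chi_n(x)=\chi(2^n|x|)$, $n\in\mathbb Z$, with $\chi$ supported in $(1/2,2)$ and $\sum_n\chi_n^2=1$. Write $x_1=x\cdot e_1$, and set
$$\pi=g_1+\sqrt2\sum_n\sum_{j\ge2}\chi_n\,g_j\cos(\omega_{nj}x_1).$$
Expanding the products of cosines gives
$$\mathsf G_\pi V=\ell+\sum_\alpha c_\alpha(x)\cos(\nu_\alpha x_1).$$
Each $\nu_\alpha$ has the form $\omega$, $2\omega$, or $|\omega\pm\omega'|$, where $\omega$ and $\omega'$ have distinct indices. The amplitudes $c_\alpha$ are smooth and independent of the frequencies. Each is supported in a dyadic shell, and boundedly many meet any shell. Define
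$$\widetilde V=V+\sum_\alpha\frac{2c_\alpha}{a_{11}\nu_\alpha^2}\cos(\nu_\alpha x_1).$$

We have $(\pi\cdot e_1)^2=a_{11}$. The terms of $\mathsf G_\pi\widetilde V$ in which both derivatives fall on a cosine therefore cancel the oscillating sum exactly. For $\nu_\alpha\ge1$, this leaves
$$\mathsf G_\pi\widetilde V=\ell+\sum_\alpha r_\alpha,\qquad |r_\alpha|\le C_\alpha/\nu_\alpha\ \text{ on }K.$$
Here $r_\alpha$ is supported in the same shell as $c_\alpha$, and $C_\alpha$ does not depend on the frequencies. Choose the frequencies successively, each much larger than those already chosen. This achieves $\sum_\alpha|r_\alpha|\le|\ell|/2$ and $|\widetilde V-V|\le\eta V$.

For the last assertion, first choose $a$ on the unit sphere for the linear drift. Extend it homogeneously with degree two, and use this choice near $0$. Then $\ell\le-c'|x|^{1/2}$ near $0$.

Take $\omega_{nj}=\Lambda2^n(2j+1)$. Only consecutive shells overlap, so every frequency $\nu_\alpha$ on shell $n$ is at least a constant times $\Lambda2^n$. Rescaling each small shell to unit size shows that $\sum_\alpha|r_\alpha|$ and $|\widetilde V-V|$ are $O(|x|^{1/2}/\Lambda)$, uniformly near $0$. Only finitely many other shells meet $\overline D$. One large $\Lambda$ therefore gives both inequalities, and also $\mathsf G_\pi\widetilde V\le-c\widetilde V$.

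Finally, the $g_j$ are homogeneous of degree one near $0$, while $\omega_{nj}$ and $|\nabla\chi_n|$ are $O(1/|x|)$ on shell $n$. Thus $\nabla\pi$ is bounded and $\pi(x)\to0$ as $x\to0$. So $\pi$ is Lipschitz. ∎

### Proof of Theorem 2

Lemma 1 shows that (a) implies (b).

Under (b), restrict $V_{\rm loc}$ from Lemma 5 to a smaller ball, and scale it to exceed $1$ on the boundary. Lemma 6 with small $\eta$ gives (c).

Under (c), take a smaller ball $B_\rho$ and $0<b<\min_{|x|=\rho}V(x)$. Then $V/b$ is a certificate on $B_\rho$, and Lemma 2 gives $R_{B_\rho}(x)\to0$ as $x\to0$. Larger balls have no greater risk, so (a) follows. ∎

### Proof of Theorem 1

If the linearization is stabilizable, Lemmas 5 and 6 give condition (c) of Theorem 2. The hypothesis of Theorem 1 thus holds in that case. In all cases, condition (b) holds and a function $V_{\rm loc}$ is available.

Let $\gamma>\sup_{\mathbb X_0}U_D$. Choose $\eta\in(0,1/2)$ with $\sup_{\mathbb X_0}U_D<\gamma-4\eta$.

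Convex Chetaev functions restrict to smaller sets, so (b) implies that $U_D(x)\to0$ as $x\to0$. Choose a small centered ball $\Omega_1$, with closure in $D$, such that $U_D<\eta$ on $\overline\Omega_1$ and $V_{\rm loc}$ is defined on $\overline\Omega_1\setminus\{0\}$. Scale $V_{\rm loc}$ to exceed $1$ on $\partial\Omega_1$. Then choose a smaller centered ball $\Omega_2$ with $V_{\rm loc}<\eta$ on $\overline\Omega_2$.

Lemma 4 gives $V_0\in\mathcal A(D,\Omega_2)$ with
$$V_0<\eta\ \text{ on }\overline\Omega_1,\qquad V_0<\gamma-2\eta\ \text{ on }\mathbb X_0.$$
We have $V_0+\eta<V_{\rm loc}$ on $\partial\Omega_1$, and the reverse inequality on $\partial\Omega_2$.

Define $V$ as $V_0+\eta$ outside $\Omega_1$ and as $V_{\rm loc}$ inside $\Omega_2$. On the shell between them, use the smoothed minimum from Lemma 3 with a small tolerance. Then $V$ is positive and descends on $\overline D\setminus\{0\}$. It tends to zero at $0$, exceeds $1$ on $\partial D$, and is less than $\gamma$ on $\mathbb X_0$. Lemma 6 turns it into a certificate with the same strict bounds.

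Taking $\mathbb X_0=\{x\}$ and using Lemmas 1 and 2 gives
$$U_D(x)\le R_D(x)\le\inf_VV(x)\le U_D(x),$$
where $V$ ranges over all certificates. As an infimum of continuous functions, $R_D$ is upper semicontinuous. As a supremum of convex Chetaev functions, it has the other properties in Definition 3. This proves both numbered claims.

For a stabilizable linearization, use the homogeneous $V_{\rm loc}$ and the last part of Lemma 6. Then $e^{ct}V(X_t)$ is a nonnegative local supermartingale before exit, so it is almost surely bounded. Since $V$ is comparable to $|x|^{1/2}$ near $0$, convergence is exponential. ∎

### Proof of Corollary 1

Convergence to $0$ implies eventually staying in $T$, which gives the upper bound. For the lower bound, let $t\to\infty$ in (4) with $U=R_D$.

For the specification, take a certificate with $V<\gamma<1-\max(\varepsilon,\delta)$ on $\mathbb X_0$. Choose $0<\alpha<\beta<1$ with $\{V\le\beta\}\subset T$. Let $\tau$ be the first time that $V(X_t)\notin(\alpha,1)$. It is almost surely finite, because $\mathsf G_\pi V$ is bounded above by a negative constant on $\{\alpha\le V\le1\}$.

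With probability at least $1-\gamma$, the path stays in $D$ up to $\tau$ and $V(X_\tau)\le\alpha$. Given this event, the maximal inequality shows that the path remains in $T$ with probability at least $1-\alpha/\beta$. Choose $\alpha$ small enough that $(1-\gamma)(1-\alpha/\beta)\ge\delta$. ∎

### Proof of Theorem 3

Let $U$ be a convex Chetaev function on $D$. Let $x(\cdot)$ solve (3) and remain at distance at least $d$ from $\partial D$. We first show that
$$1-U(x(0))\ge e^{-\|u\|_1/d}\bigl(1-U(x(t))\bigr).\tag{7}$$

Fix $d'<d$. Take $y$ close to the trajectory and a small nonzero $v\in E$. The point $y$ lies on the segment from $y-d'v/|v|$ to $y+v$, which is contained in $D$. Convexity and $U\le1$ give
$$1-U(y)\ge\frac{d'}{d'+|v|}\bigl(1-U(y+v)\bigr)\ge e^{-|v|/d'}\bigl(1-U(y+v)\bigr).$$
Apply this at each step of the scheme (5), driven by the deterministic path $M_s=\int_0^su$. The flow steps do not increase $1-U$, and the lengths of the increments sum to at most $\|u\|_1$. The endpoint of the scheme converges to $x(t)$, by the same error estimate as in Lemma 1. Upper semicontinuity, followed by $d'\uparrow d$, proves (7).

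If $x(t)\to0$, it follows that
$$U_D(x(0))\le1-e^{-\|u\|_1/d}.\tag{8}$$
The small-fuel property and (8) give condition (b) of Theorem 2. This proves claim 1. Theorem 1 and (8) then prove claim 2.

For claim 3, fix a closed ball. By continuous dependence on the initial state and a finite cover, all its points can be steered to $0$ with uniformly bounded fuel and uniformly bounded trajectories. By (8), $U_{B_\rho}<1/8$ on that ball when $\rho$ is large.

The balls in (6) can therefore be indexed by all $n\in\mathbb Z$, with radii tending to infinity as $n\to-\infty$. The construction of Lemma 5 now gives a positive descending function on $\mathbb R^l\setminus\{0\}$. It tends to zero at $0$ and to infinity at infinity. Lemma 6 gives a policy $\pi$ and a function $V$ with the same limits and with $\mathsf G_\pi V<0$.

Applying Lemma 2 on each ball yields
$$\mathbb P\bigl[X_t\in B_\rho\text{ for all }t,\text{ and }X_t\to0\bigr]\ge1-\frac{V(x)}{\min_{|y|=\rho}V(y)}.$$
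Letting $x\to0$ gives stability in probability. Letting $\rho\to\infty$ gives almost-sure convergence. ∎
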